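\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Convergence Proof for Combined Global and Local Search\\
with Gaussian Process Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Combined Global and Local search for Optimization (CGLO) algorithm of Meng, Wang and Ng minimizes a noisy function by choosing first a region and then points inside it. Their main theorem asserts that the best sample mean converges almost surely to the global minimum. We show that this is false under the printed assumptions, even for a smooth objective, and we give a short proof of a corrected theorem. If the local search left a ball empty, every new point would lower the best predicted value by a fixed amount on average, which is impossible because that value is bounded. The proof keeps the original conclusion and replication rule, and it applies to every bounded objective that is continuous at a minimizer. It needs additional conditions on the model and the noise, not all of which are shown to be necessary.

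\medskip\noindent
\textit{Key words:} simulation optimization; expected improvement; almost sure convergence
\end{abstract}

\section{Introduction}

Gaussian process (GP) models are a standard tool for solving
\[
\min_{x\in\X} f(x),\qquad \X\subset\mathbb R^d\ \text{compact},
\]
when $f(x)$ can only be observed with normal noise of variance $\sigma_\epsilon^2(x)$. New design points are often chosen by expected improvement (EI) \citep{jones}. The CGLO algorithm of \citet{meng} uses EI twice. A penalized global criterion picks a region, and the modified EI of \citet{quan} picks points in that region. Theorem~1 of \citet{meng} asserts that the best sample mean converges almost surely to $\min f$.

The difficult part of such a theorem is the density of the design points. \citet{locatelli} proved density for EI with a Wiener process on an interval. For an algorithm closely related to CGLO, \citet{wang19} bound the criterion near each design point, construct neighborhoods in which it is below a threshold, introduce an auxiliary stopping rule, and then invoke Locatelli's results. \citet{wang22b} follow a similar plan. The proofs of \citet{meng} are in an online supplement that was not available to us, so our points of comparison are their published outline and these related proofs.

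A more direct route is due to \citet{vb}. They treat noise-free EI when $f$ is a sample path of the model or lies in its reproducing kernel Hilbert space (RKHS), and they use a bump function to show that an empty ball keeps EI away from zero. \citet{bull} obtains rates by counting how often the best observed value can fall by a given amount. Recent analyses of noisy EI also assume a GP or RKHS objective \citep{wang25,wang26}. In the other direction, \citet{yarotsky} shows that EI with a Gaussian correlation can miss the minimum.

We take the bump function from Vazquez and Bect and the counting idea from Bull. The order of the steps (points, regions, sample means) is that of Meng et al. What we add is a stability estimate for the predictor, which makes it unnecessary to compare the predictor with $f$. The contributions are as follows.
\begin{enumerate}
\item We prove convergence without the closed form of EI, exclusion neighborhoods, a stopping rule, or any earlier convergence theorem.
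\item We show that the printed theorem is false, so that it cannot be proved in its literal strength. Our Theorem~\ref{thm} adds Assumption~\ref{a3}.
\item We extend the proof to two variants, one of which allows Gaussian correlations and continually re-estimated hyperparameters.
\end{enumerate}

Section~2 explains the idea. Sections~3 and~4 specify the model and the algorithm, Section~5 states the convergence results, and Section~6 gives the counterexamples and variants. Section~7 concludes. Complete proofs are in Appendices~A to~D.

\section{Overview of the Proof}

Suppose that a region receives infinitely many points and that some ball in it stays empty. The center of the ball keeps a positive variance, so the largest EI stays above a positive constant. By compactness, the variance at the selected points tends to zero. Each of these points must therefore be predicted to beat the current best prediction by a fixed margin.

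Where the variance is small, one more noisy observation hardly moves the prediction. The new point thus keeps its low predicted value after it is sampled, and the best prediction falls by the same margin on average. A bounded sequence cannot do this forever, so there is no empty ball. The crowding penalty then forces every region to be searched, and a union bound controls all sample means at once.

\section{The Additive Global and Local GP Model}

We recall the two-stage model of \citet[Section~3.2]{meng}. The space $\X$ is partitioned into fixed regions $D_1,\dots,D_K$, where $K\ge2$ and no region has an isolated point. Let $Y$ be the vector of sample means at the design points $x_i$. As in their formulas, $\Sigma=\operatorname{diag}(\sigma_\epsilon^2(x_i))$ is not divided by the numbers of replications. The divided version is considered in Section~6.2.

The global model has mean $\mu$, covariance $R_g$, variance $\sigma^2$, and $m\ge2$ inducing points in the convex hull of $\X$. The inducing points may change during the run. Let $G_m$ be their covariance matrix, $g(x)$ their covariances with $x$, and $G_{mn}=G_{nm}'$ their covariances with the design points. With $\Lambda=\operatorname{diag}(\sigma^2-g(x_i)'G_m^{-1}g(x_i))$ and $Q=G_m+G_{mn}(\Lambda+\Sigma)^{-1}G_{nm}$, the global prediction and its variance are
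\begin{align}
\hat y_g(x)&=\mu+g(x)'Q^{-1}G_{mn}(\Lambda+\Sigma)^{-1}(Y-\mu\one),\label{gmean}\\
\hat s_g^2(x)&=\sigma^2-g(x)'G_m^{-1}g(x)+g(x)'Q^{-1}g(x).\label{gvar}
\end{align}
If $u$ is the vector of values of $\hat y_g$ at the inducing points, then
\begin{equation}\label{gform}
\hat y_g(x)=\mu+g(x)'G_m^{-1}(u-\mu\one).
\end{equation}

Region $D_k$ has a local covariance $R_k$ with variance $\tau_k^2$. Restrict $Y$ and $\Sigma$ to the design points in $D_k$. Let $L$ be the local covariance matrix of these points, and let $l(x)$ contain their covariances with $x\in D_k$. The overall prediction is
\begin{equation}\label{pred}
\hat y(x)=\hat y_g(x)+\sum_i w_i(x)\bigl(Y_i-\hat y_g(x_i)\bigr),\qquad w(x)=(L+\Sigma)^{-1}l(x).
\end{equation}
The local variances with and without noise are
\[
\hat s_l^2(x)=\tau_k^2-l(x)'(L+\Sigma)^{-1}l(x),\qquad
\hat s_z^2(x)=\tau_k^2-l(x)'L^{-1}l(x).
\]

\section{The CGLO Algorithm}

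CGLO starts from a finite design that meets every region. We let it repeat the three steps below with an unlimited budget. Write $[a]$ for the truncation of $a$ to a fixed interval $[\underline M,\overline M]$, and put
\[
\Gamma(a,s)=\E\,(a+sZ)_+,\qquad Z\sim N(0,1),\quad s\ge0.
\]
We use only that $\Gamma$ is nondecreasing in each argument, positive for $s>0$, and at most $a_++s$.

\subsection{Global Search Step}

A finite candidate set $\X_G$ meets every region. The algorithm picks a maximizer $x_g^0\in\X_G$ of
\[
gEI(x)=\frac{\Gamma\bigl(y_{gmin}-[\hat y_g(x)],\,\hat s_g(x)\bigr)}{1+e^{n_a(x)/v-5}}.
\]
Here $v>0$ is fixed and $y_{gmin}$ is the least entry of $u$. The number $n_a(x)$ counts the design points in the region of $x$ whose distance from $x$ is less than the minimum distance between inducing points.

\subsection{Local Search Step}

In the region $D$ that contains $x_g^0$, the algorithm samples a maximizer of
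\[
mEI(x)=\Gamma\bigl(y_{min}-[\hat y(x)],\,\hat s_z(x)\bigr),\qquad
y_{min}=\min_{x_i\in D}\,[\hat y(x_i)].
\]
Since $D$ need not be closed, we allow any point that attains a fixed positive fraction of the supremum. Meng et al.\ describe $y_{min}$ in words, as the prediction at the best sampled point. We read this as the least truncated prediction, which makes $mEI$ vanish at all design points, as they require.

The local model is updated after each new point. The step is repeated until $gEI(x_g^0)\le\max_{\X_G\setminus D}gEI$ or, optionally, until a limit on the number of new points is reached.

\subsection{Allocation Step}

Further replications are now given to existing points, by any rule that satisfies Assumption~1 of Meng et al., which we restate. Let $N_t$ be the number of design points, and $\bar y_t^*$ their least sample mean, at the end of iteration $t$.

\begin{assumption}\label{a1}
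The function $\sigma_\epsilon$ is bounded. At the end of iteration $t$, every design point has at least $\kappa_{N_t}$ replications, where $\kappa_n\uparrow\infty$ is a fixed sequence with $\sum_n ne^{-a\kappa_n}<\infty$ for all $a>0$.
\end{assumption}

We represent the noise by giving each region its own array $(Z_{i,j})$ of independent standard normal variables. Replication $j$ at the $i$th point $x_i$ of the region returns $f(x_i)+\sigma_\epsilon(x_i)Z_{i,j}$. Put $\bar Z_{i,r}=r^{-1}\sum_{j\le r}Z_{i,j}$ and $\bar Z_{i,0}=0$.

\section{Convergence of CGLO}

The only other hypothesis of the printed theorem is the following.

\begin{assumption}\label{a2}
The objective $f$ is bounded, the variance and correlation hyperparameters are bounded away from zero, and $\sigma_\epsilon$ is known.
\end{assumption}

Section~6.1 shows that Assumptions~\ref{a1} and~\ref{a2} do not suffice. We add the conditions below, whose constants may depend on the run.

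\begin{assumption}\label{a3}\leavevmode
\begin{enumerate}
\item[(a)] The objective is continuous at some global minimizer $x^*$.
\item[(b)] The covariance functions are eventually fixed. They are stationary, continuous and integrable, and for some $C$ their spectral densities satisfy $0<\rho_g\le C\rho_k$ and $\rho_k(\omega)\ge C^{-1}(1+|\omega|)^{-C}$.
\item[(c)] The function $\sigma_\epsilon$ is bounded away from zero.
\item[(d)] For some $\delta>0$, the inducing points are always at least $\delta$ apart, and each region has a candidate at distance at least $\delta$ from all of them.
\item[(e)] The mean $\mu$ and the entries of $u$ stay bounded.
\end{enumerate}
\end{assumption}

Continuity is also invoked by \citet{wang22a} in their proof for a parallel version of CGLO. Condition~(b) holds for Mat\'ern local models together with a global model that is Gaussian, or Mat\'ern of at least the same smoothness. It excludes Gaussian local models. Condition~(d) is under the user's control. Condition~(e) can be enforced by truncating $\mu$ and $u$ in \eqref{gform}, because the proof uses \eqref{gform} and never \eqref{gmean}.

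The first lemma contains all the probability in the proof.

\begin{lemma}\label{noise}
Let $V_i$ be the supremum of $\sum_j(\bar Z_{i,r_{j+1}}-\bar Z_{i,r_j})^2$ over all integer sequences $0\le r_1\le r_2\le\cdots$. Under Assumption~\ref{a1}, almost surely, as $n\to\infty$,
\[
\text{(a)}\quad \max_{i\le n}\,\sup_{r\ge\kappa_n}|\bar Z_{i,r}|\to0,
\qquad\qquad
\text{(b)}\quad \sum_{i\le n}V_i=O(n).
\]
\end{lemma}

The next two lemmas concern a region $D$ that receives infinitely many points $x_1,x_2,\dots$. Let $\hat y_n$ and $\hat s_{l,n}$ be the functions $\hat y$ and $\hat s_l$ at the moment when $x_{n+1}$ is chosen, and put
\[
e_n=\hat s_{l,n}(x_{n+1}),\qquad
d_n=\bigl|[\hat y_{n+1}(x_{n+1})]-[\hat y_n(x_{n+1})]\bigr|.
\]
Any number of allocation steps and visits to other regions may occur between two such moments. Lemmas~\ref{stable} to~\ref{regions} hold almost surely under Assumptions~\ref{a1} to~\ref{a3}.

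\begin{lemma}\label{stable}
We have $e_n\to0$ and $\sum_{n\le N}d_n=o(N)$.
\end{lemma}

\begin{lemma}\label{dense}
The points $x_1,x_2,\dots$ are dense in $D$.
\end{lemma}

\begin{lemma}\label{regions}
Every region receives infinitely many points. In particular, every local search step ends.
\end{lemma}

\begin{theorem}\label{thm}
Under Assumptions~\ref{a1} to~\ref{a3}, $\bar y_t^*\to f(x^*)$ almost surely as $t\to\infty$.
\end{theorem}

The lemmas are proved in Appendices~A and~B, and the theorem in Appendix~C.

\section{Counterexamples and Variants}

\subsection{The printed assumptions are not sufficient}

Boundedness alone allows a minimum that no search can find. Continuity does not repair the statement, because the example of \citet{yarotsky} can be embedded in CGLO.

\begin{proposition}\label{counter}
The conclusion of Theorem~\ref{thm} can fail under Assumptions~\ref{a1} and~\ref{a2}:
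\begin{enumerate}
\item[(a)] for a bounded discontinuous $f$, whatever the model and the noise variance;
\item[(b)] for an infinitely differentiable $f$, with fixed Gaussian covariances and $\sigma_\epsilon=0$.
\end{enumerate}
\end{proposition}

Thus Assumption~\ref{a3}(a) cannot be dropped, and it is not enough on its own. We do not claim that each of the conditions (b) to (e) is necessary. In particular, removing (c) leads to the question, raised by \citet{vb}, of whether noise-free EI converges for all continuous objectives.

\subsection{Two variants}

Only the density of the points depends on the local model. It can also be obtained in the two ways below. The first is an independent-sampling version of the random discretization described in \citet[Section~4.2]{meng}, whose experiments use Latin hypercubes instead. It puts no condition on the local model, so Gaussian correlations are allowed.

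\begin{proposition}\label{variants}
Let Assumptions~\ref{a1}, \ref{a2}, \ref{a3}(a) and~\ref{a3}(d) hold, and let $y_{gmin}$ be bounded, for example by truncation. Allow $\Sigma$ to be divided by the numbers of replications. Allow the hyperparameters to change at every step, with the global ones confined to a compact set on which $R_g$ is strictly positive definite and jointly continuous. Then $\bar y_t^*\to f(x^*)$ almost surely in either of these cases:
\begin{enumerate}
\item[(a)] each new point in $D_k$ is selected from a fixed number $q$ of fresh independent draws from a distribution $\pi_k$ of full support on $D_k$;
\item[(b)] points are selected as in Section~4.2, the local covariances are integrable with spectral densities always between $C^{-1}(1+|\omega|)^{-C}$ and a fixed integrable function, and the functions $[\hat y_n]$ have a common modulus of continuity on each region.
\end{enumerate}
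\end{proposition}

Both propositions are proved in Appendix~D.

\section{Conclusion}

The convergence of CGLO follows from the fact that a bounded best prediction cannot keep falling at a fixed rate. Because the argument does not require accurate predictions, it gives density for every bounded objective. The printed theorem needs further hypotheses, and Assumption~\ref{a3} is one sufficient set. We have not settled whether condition~(e) can be removed from Theorem~\ref{thm}, or whether the modulus of continuity can be removed from Proposition~\ref{variants}(b).

\appendix

\section{Proofs of Lemmas~\ref{noise} and~\ref{stable}}

\begin{proof}[Proof of Lemma~\ref{noise}]
The quantity in (a) exceeds $\varepsilon$ with probability at most
\[
2n\sum_{r\ge\kappa_n}e^{-r\varepsilon^2/2}=O\bigl(ne^{-\kappa_n\varepsilon^2/2}\bigr).
\]
This is summable, so the Borel--Cantelli lemma gives (a).

For (b), let $\psi(a)=a|a|$. Checking equal and opposite signs gives
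\[
\tfrac12(a-b)^2\le|\psi(a)-\psi(b)|\le|a-b|\,(|a|+|b|).
\]
The triangle inequality for the increments of $\psi$ therefore yields
\[
V_i\le2\sum_{r\ge0}|\bar Z_{i,r+1}-\bar Z_{i,r}|\,\bigl(|\bar Z_{i,r+1}|+|\bar Z_{i,r}|\bigr).
\]
For $r\ge1$, the difference $\bar Z_{i,r+1}-\bar Z_{i,r}$ has variance $1/(r(r+1))$, so by Cauchy--Schwarz the $r$th summand has mean at most $2r^{-3/2}$. The $V_i$ are thus independent and identically distributed with finite mean, and the strong law gives (b).
\end{proof}

From here to the end of Appendix~C, we fix a run on which Lemma~\ref{noise} holds for every region, and we consider only times after the covariances are fixed. The letter $C$ denotes constants that do not depend on time.

We use one standard result \citep[Theorem~10.12]{wendland}. The RKHS of a continuous, integrable, stationary covariance with spectral density $\rho>0$ consists of the continuous $h\in L^2(\mathbb R^d)$ with $\int|\hat h|^2/\rho<\infty$, where $\hat h$ is the Fourier transform. This integral is the squared norm, up to a factor depending only on $d$. By Assumption~\ref{a3}(b), each local RKHS therefore contains $C_c^\infty(\mathbb R^d)$, and the global RKHS embeds continuously in it.

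We also note a consequence of compactness. The $\delta$-separated tuples in the convex hull of $\X$ have bounded length, and those of each length form a compact set. Their $R_g$-covariance matrices are positive definite because $\rho_g>0$. Hence
\begin{equation}\label{eig}
\text{all eigenvalues of these matrices are at least some }\lambda>0.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{stable}]
Let $D=D_k$, let $\|\cdot\|$ be the norm of the local RKHS, and write $R_x=R_k(\cdot,x)$. Completing the square gives
\begin{equation}\label{var}
\hat s_{l,n}^2(x)=\min_{w\in\mathbb R^n}\Bigl\{\Bigl\|R_x-\sum_{i\le n}w_iR_{x_i}\Bigr\|^2+\sum_{i\le n}w_i^2\sigma_\epsilon^2(x_i)\Bigr\},
\end{equation}
and the weights in \eqref{pred} attain the minimum. In particular, $\hat s_{l,n+1}\le\hat s_{l,n}$.

Partition $D$ into finitely many cells of diameter at most $\varepsilon$, and fix an integer $J$. For all but finitely many $n$, the point $x_{n+1}$ has $J$ predecessors in its cell. Giving each of them weight $1/J$ shows that
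\[
\limsup_n e_n^2\le\sup_{|x-x'|\le\varepsilon}\|R_x-R_{x'}\|^2+C/J.
\]
Letting $\varepsilon\to0$ and $J\to\infty$ gives $e_n\to0$.

\emph{Removing the global model.}
By \eqref{gform}, \eqref{eig} and Assumption~\ref{a3}(e), the squared global RKHS norm of $\hat y_g-\mu$ is $(u-\mu\one)'G_m^{-1}(u-\mu\one)\le C$. Take $\chi\in C_c^\infty$ equal to $1$ on $\X$. Then $h=\hat y_g-\mu+\mu\chi$ agrees with $\hat y_g$ on $\X$ and has $\|h\|\le C$. By \eqref{var},
\begin{equation}\label{remove}
\Bigl|\hat y(x)-\sum_iw_i(x)Y_i\Bigr|
=\Bigl|\Bigl\langle h,\,R_x-\sum_iw_i(x)R_{x_i}\Bigr\rangle\Bigr|\le C\hat s_l(x).
\end{equation}

\emph{One update.}
Let $Y^n\in\mathbb R^n$ be the sample means used by $\hat y_n$, and let $\Delta_n=Y^{n+1}-(Y^n,0)$. Put $a=\hat y_n(x_{n+1})$ and $b=\hat y_{n+1}(x_{n+1})$. Let $p$ be the weighted sum in \eqref{remove} for $\hat y_n$ at $x_{n+1}$, and let $w\in\mathbb R^{n+1}$ be the weights of $\hat y_{n+1}$ at $x_{n+1}$. By \eqref{remove}, \eqref{var} and Assumption~\ref{a3}(c),
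\[
|a-p|\le Ce_n,\qquad |b-w'Y^{n+1}|\le Ce_n,\qquad |w|\le Ce_n.
\]
Moreover, $p=w'(Y^n,p)$. Indeed, with subscripts indicating the number of points, let $(L_n+\Sigma_n)\gamma=Y^n$. Then $p=l_n(x_{n+1})'\gamma$, so $(L_{n+1}+\Sigma_{n+1})(\gamma,0)=(Y^n,p)$. Multiplying by $w'$ gives $w'(Y^n,p)=l_{n+1}(x_{n+1})'(\gamma,0)=p$. It follows that $|w'Y^{n+1}-p|\le|w|\,(|\Delta_n|+|p|)$, and hence
\[
|b-a|\le Ce_n(1+|\Delta_n|+|a|).
\]

Truncation removes the term $|a|$. Write $b=(1+\eta)a+\xi$, with $|\eta|\le Ce_n$ and $|\xi|\le Ce_n(1+|\Delta_n|)$. For large $n$ we have $|\eta|\le\frac12$, so $[(1+\eta)a]=[a]$ whenever $|a|>2\max(|\underline M|,|\overline M|)$. Since truncation is $1$-Lipschitz, in all cases
\begin{equation}\label{dn}
d_n\le Ce_n(1+|\Delta_n|).
\end{equation}

\emph{Averaging.}
As $n$ increases, the $i$th coordinate of $\Delta_n$ records the first sample mean used at $x_i$ and then its successive changes. Since $f$ and $\sigma_\epsilon$ are bounded, Lemma~\ref{noise}(b) gives
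\[
\sum_{n\le N}|\Delta_n|^2\le C\sum_{i\le N+1}(1+V_i)=O(N).
\]
As $\sum_{n\le N}e_n^2=o(N)$, Cauchy--Schwarz and \eqref{dn} give $\sum_{n\le N}d_n=o(N)$.
\end{proof}

\section{Proofs of Lemmas~\ref{dense} and~\ref{regions}}

\begin{proof}[Proof of Lemma~\ref{dense}]
The variance $\hat s_z^2(x)$ is the minimum in \eqref{var} without the noise term, so $\hat s_z\le\hat s_l$. Suppose that $x\in D$ is outside the closure of $\{x_i\}$. Choose $h\in C_c^\infty$ with $h(x)=1$ and $h(x_i)=0$ for all $i$. Then $\langle h,R_x-\sum_iw_iR_{x_i}\rangle=1$ for all weights, so $\hat s_z(x)\ge1/\|h\|$ at all times. Thus
\[
mEI(x)\ge\Gamma(\underline M-\overline M,\,1/\|h\|)>0.
\]
Let $y_n$ be the value of $y_{min}$ when $x_{n+1}$ is chosen. By the selection rule, there is $c>0$ such that
\begin{equation}\label{gain}
c\le mEI(x_{n+1})\le\bigl(y_n-[\hat y_n(x_{n+1})]\bigr)_++\hat s_z(x_{n+1}).
\end{equation}
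For large $n$ the last term is at most $e_n\le c/2$, and therefore
\[
y_{n+1}\le[\hat y_{n+1}(x_{n+1})]\le[\hat y_n(x_{n+1})]+d_n\le y_n-c/2+d_n.
\]
Summing and using Lemma~\ref{stable} gives $y_n\to-\infty$. This contradicts $y_n\ge\underline M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{regions}]
Each local search step adds at least one point, so some region $D_k$ receives infinitely many. They are dense in $D_k$, which has no isolated point, and the radius in the definition of $n_a$ is at least $\delta$. Hence $n_a(x)\to\infty$ for each of the finitely many candidates $x\in D_k$. The numerator of $gEI$ is bounded, since $y_{gmin}$ is bounded and $Q\succeq G_m$ implies $\hat s_g\le\sigma$. So $gEI\to0$ at these candidates.

Suppose that $D_j$ receives only finitely many points. Then $n_a$ is bounded on $D_j$. For the candidate $x\in D_j$ given by Assumption~\ref{a3}(d), equations \eqref{gvar} and \eqref{eig} yield
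\[
\hat s_g^2(x)\ge\sigma^2-g(x)'G_m^{-1}g(x)\ge\lambda,
\]
because this Schur complement is at least the least eigenvalue of the covariance matrix of $x$ and the inducing points. So the largest $gEI$ among the candidates of $D_j$ stays above a positive constant, and eventually it exceeds $gEI$ at every candidate of $D_k$. From then on the global step never selects $D_k$, and a local step in progress there ends at its next test. This contradicts the choice of $D_k$.

Finally, a local step that never ended would leave the other regions with finitely many points.
\end{proof}

\section{Proof of Theorem~\ref{thm}}

\begin{proof}
Let $X_t$ be the design at the end of iteration $t$. By Lemmas~\ref{dense} and~\ref{regions}, $N_t\to\infty$ and $\bigcup_tX_t$ is dense in $\X$. Continuity at $x^*$ gives $\min_{X_t}f\to f(x^*)$. Every point of $X_t$ has index at most $N_t$ in its region and has at least $\kappa_{N_t}$ replications. Hence, by Lemma~\ref{noise}(a),
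\[
\Bigl|\bar y_t^*-\min_{X_t}f\Bigr|\le
\bigl(\sup\sigma_\epsilon\bigr)\max_{\text{regions}}\ \max_{i\le N_t}\ \sup_{r\ge\kappa_{N_t}}|\bar Z_{i,r}|\longrightarrow0.\qedhere
\]
\end{proof}

\section{Proofs of Propositions~\ref{counter} and~\ref{variants}}

\begin{proof}[Proof of Proposition~\ref{counter}]
In both parts, limit each local step to one point, so that there are infinitely many iterations.

(a) Run the algorithm on $f=0$. The law of each design point has at most countably many atoms, and $\X$ is uncountable. So some $z\in\X$ is almost surely never sampled. Changing $f(z)$ to $-1$ almost surely leaves the run unchanged. Lemma~\ref{noise}(a) gives $\bar y_t^*\to0$, whereas $\min f=-1$.

(b) Let $G(x)=e^{-x^2}$. We use the following case of \citet[Theorem~3]{yarotsky}. If noise-free EI with a centered prior of covariance $G(x-x')$ is applied to $-G$ on $[-1,1]$, starting from $0$, then its points converge to $0$.

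Take $D_1=[-1,1]$ and $D_2=(1,3]$. Use $\{0,2\}$ as the initial design and as the fixed set of inducing points. Let all covariances be $G(x-x')$, and let $\mu=0$, $\sigma_\epsilon=0$ and $[\underline M,\overline M]=[-4,4]$. Maximize $mEI$ exactly in $D_1$, breaking ties to the left. The order in which regions are visited and the points chosen in $D_2$ will not matter.

Since $\Lambda+\Sigma$ is now singular, we read the global model in its equivalent Woodbury form, which is also its limit as the noise vanishes:
\[
\hat y_g(x)=g(x)'G_m^{-1}G_{mn}A^{-1}Y,\qquad A=G_{nm}G_m^{-1}G_{mn}+\Lambda.
\]
The matrix $A$ is positive definite, because $G_m$ is positive definite and the diagonal of $\Lambda$ is positive except at the two inducing points.

First take $f=-G$. Then $-Y$ is the column of $A$ belonging to the point $0$, so $\hat y_g(x)=-g(x)'G_m^{-1}g(0)=-G(x)$. All residuals vanish, and $\hat y=-G$. This is also the ordinary kriging interpolant of $-G$ on any design containing $0$. So $mEI$ on $D_1$ is ordinary EI, and the points in $D_1$ follow Yarotsky's sequence.

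Some open interval in $D_1$ contains no point of that sequence. Let $\varphi\ge0$ be smooth, supported in this interval, and of maximum $1$. Replacing $f$ by $-G-2\varphi$ changes no observation. Hence $\bar y_t^*=-1$ for all $t$, whereas $\min f<-2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{variants}]
By compactness, $\sigma$ is bounded and \eqref{eig} holds uniformly in the global hyperparameters. The proofs of Lemma~\ref{regions} and Theorem~\ref{thm} therefore apply once the conclusion of Lemma~\ref{dense} is established.

(a) This is the classical argument for random search \citep{solis}. Let $B$ be a nonempty member of a countable base of $D_k$. Given the past, all $q$ draws fall in $B$ with probability $\pi_k(B)^q>0$. So the probability that $D_k$ receives at least $n$ new points and the first $n$ all miss $B$ is at most $(1-\pi_k(B)^q)^n$. Let $n\to\infty$ and take the union over $B$.

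(b) If the points were not dense, the uniform spectral lower bound would give \eqref{gain} as before. By compactness, the distance from $x_{n+1}$ to a nearest predecessor $x_i$ tends to zero. Since $y_n\le[\hat y_n(x_i)]$, the common modulus of continuity makes the first term on the right of \eqref{gain} tend to zero. The second term is at most $\|R_{x_{n+1}}-R_{x_i}\|$, which tends to zero by the spectral upper bound and dominated convergence. This contradicts \eqref{gain}.
\end{proof}

\end{document}
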